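# A Truck and $k$ Quadrotors on Two-Way Streets: The Price of Synchronization and an $O(\log k)$-Approximation for Designated Stops

Claude

*Autonomous unpublished manuscript*

**Abstract**—A truck carries $k$ identical unit-capacity quadrotors through a two-way street network and must complete $n$ deliveries in minimum time. Each flight begins and ends at street vertices that are viable for its delivery, and a quadrotor may wait there for the truck. We first determine how far the optimum can exceed the natural bound given by the driving time, the flight time per quadrotor and the longest flight. The worst-case ratio is $\Theta(\sqrt k)$ as a function of $k$ and $\Theta(\log n/\log\log n)$ as a function of $n$, and it is attained on a single straight street. The upper bound reduces the problem, with this loss, to the Generalized Traveling Salesman Problem. We then improve exponentially on both ratios when each delivery has one designated stop. On any two-way network, a randomized polynomial-time algorithm achieves expected approximation ratio $O(\min\{\log k,(\log\log n)^4\})$. If each delivery has at most $f$ viable vertices and each flight must return to its launch vertex, the ratio is multiplied by $f$.

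**Note to Practitioners**—A tempting way to plan for several drones is to divide the flying time by the fleet size and add the driving time. When flight durations vary very widely, this estimate can be far too low, because the truck must slow down or double back for its drones. The method given here decides where the truck should idle, so that one period of idling serves flights of many durations. The guarantees are asymptotic and worst-case. We have not optimized constants and report no experiments.

**Index Terms**—Approximation Algorithms, Synchronized Vehicle Routing, Urban Delivery, Unmanned Aerial Vehicles.

## I. INTRODUCTION

A truck can compensate for the short range and small payload of a delivery drone by carrying it close to the customers. Mathew, Smith and Waslander [1] formalized this as the Heterogeneous Delivery Problem (HDP). The truck stays on the streets, and range and line of sight determine the street vertices from which its quadrotor can reach each customer. They reduced the HDP to the Generalized Traveling Salesman Problem (GTSP), and named simultaneous deliveries by several quadrotors as their first direction for future work.

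Their reduction cuts a solution at the moments when the whole team is together. With several quadrotors there may be no such moment between departure and return. Long flights overlap short ones, and the truck may need to visit a neighborhood once for each time scale on which it has quadrotors to recover. We ask how much time this synchronization can cost, and whether it can be optimized efficiently.

### A. Contributions

All results concern the minimum-time objective, symmetric travel times and $k$ identical quadrotors that may wait for the truck.

First, we determine the price of synchronization (Theorem III.1). The ratio between the optimum and a bound that ignores synchronization is $O(\min\{\sqrt k,\log n/\log\log n\})$, and each term is tight. The proof turns any GTSP approximation into an approximation for $k$ quadrotors with arbitrary viable sets (Corollary III.3).

Second, our main result (Theorem IV.1) passes this barrier. With one viable vertex per delivery, the case used for the NP-hardness proof in [1], we obtain expected ratio $O(\min\{\log k,(\log\log n)^4\})$ in every street metric. The lower bounds of Theorem III.1 hold in this same case, so the algorithm has to estimate the synchronization cost of the particular instance. The result extends, with a further factor $f$, to return-to-launch schedules with at most $f$ viable vertices per delivery.

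### B. Related Work

Synchronization in vehicle routing is surveyed in [2]. Truck–drone models with one drone [3] and with several [4] have been studied mainly through integer programming and heuristics. Xu and Carlsson [5] classify this literature, in which recovery at the launch vertex and recovery elsewhere both occur.

Agatz, Bouman and Schmidt [6] prove approximation ratios for one drone in terms of its speed. Wang, Poikonen and Golden [7] bound the savings from several drones by a factor linear in their number. In both models the truck may also deliver. Asymptotic estimates for many sidekicks and random planar customers appear in [8]. Other approximation results fix the route of the truck [9], [10], including recent results for several drones along a line [11]. We know of no earlier ratio sublinear in $k$ for the problem studied here, where the route and the schedule are both chosen and the viable vertices are restricted.

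We use several established ideas: list scheduling [12], moats [13], filtering of linear programs [14], dyadic splitting of time windows as in inventory routing [15], and patching a tour along random boundaries [16]. The packing estimate in Lemma IV.5 is in the spirit of the analyst's traveling salesman theorem [17]. Lemma V.2 is a cut bound for several Steiner trees, of the kind studied in [18]. Its proof adapts the random partition of [19] and the telescoping argument of [20].

*Organization:* Section II defines the problem and Section III determines the price of synchronization. Section IV presents the main algorithm. Section V compares its linear program with an optimal schedule.

### C. Definitions and Nomenclature

Logarithms have base two, and inside asymptotic bounds they are taken to be at least one. The closed ball with center $v$ and radius $r$ is $B(v,r)$. For weights $z\ge0$ on the vertex pairs of a metric $(V,d)$, we put $d\cdot z=\sum_e d(e)z_e$, and $z(\partial U)$ is the weight of the pairs with exactly one end in $U$. The $i$th harmonic number is $H_i$, with $H_0=0$. A *dyadic interval* is a set of integers $[a2^i,(a+1)2^i)$, where $a,i\ge0$ are integers.

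The *$r$-components* of a finite set $X$ are the components of the graph joining its points at distance at most $r$. Their number is $c_X(r)$. Let $F(X,R)$ be the minimum, over forests on $X$, of the length plus $R$ times the number of trees. Kruskal's algorithm gives

$$F(X,R)=\int_0^R c_X(r)\,dr. \tag{1}$$

**Lemma I.1.** *Suppose a set of real numbers contains $c$ pairs with positive differences, ordered so that each difference exceeds the sum of the preceding ones. Then the set has at least $c$ elements.*

*Proof.* The pairs form a forest, because the longest edge of a cycle on a line is at most the sum of the other edges. ∎

## II. THE DELIVERY PROBLEM WITH $k$ QUADROTORS

The street vertices form a finite metric space $(V,d)$ of driving times, with warehouse $w_0$. Delivery $j\in\{1,\dots,n\}$ has a nonempty viable set $W_j\subseteq V$. The flight between $w\in W_j$ and the customer takes time $q_j(w)>0$ in either direction. This time may include half of a service time, and need not be related to $d$.

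**Problem II.1 ($k$-HDP).** *Find a timed closed walk of the truck from $w_0$, and for each $j$ a launch time $a_j$ and a recovery time $b_j$, such that:*

1. *at times $a_j$ and $b_j$ the truck is at vertices $u_j,u'_j\in W_j$;*
2. *$b_j-a_j\ge q_j(u_j)+q_j(u'_j)$;*
3. *no instant lies in more than $k$ of the intervals $[a_j,b_j)$.*

*Minimize the duration of the walk.*

The truck may idle at vertices and revisit them. A quadrotor that arrives early waits. Condition 3 is exactly what is needed to assign the flights to $k$ quadrotors. We call $D_j=b_j-a_j$ the *lag* of $j$. Every schedule of duration $T$ satisfies

$$\sum_j D_j\le kT. \tag{2}$$

The optimum is denoted by $\mathrm{OPT}$. A schedule is *return-to-launch* if $u_j=u'_j$ for all $j$, and $\mathrm{OPT}^\circ$ is the optimum among such schedules. If all $|W_j|=1$, the instance has *designated stops*, and then $\mathrm{OPT}^\circ=\mathrm{OPT}$.

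A *plan* consists of a *stop* $v_j\in W_j$ for each delivery and a tour through $w_0$ and the stops. If the tour has length $\tau$ and $p_j=2q_j(v_j)$, the value of the plan is

$$\tau+\frac1k\sum_j p_j+\max_j p_j .$$

Let $\mathrm{LB}$ be the least value of a plan. In an optimal schedule, choose as $v_j$ whichever of $u_j,u'_j$ has the shorter flight. Then $p_j\le D_j$, and (2) gives $\mathrm{LB}\le3\,\mathrm{OPT}$.

## III. THE PRICE OF SYNCHRONIZATION

**Theorem III.1.** *Let $g=\min\{\sqrt k,\log n/\log\log n\}$. A plan of value $C$ can be converted in polynomial time into a return-to-launch schedule of duration $O(gC)$.*

*The supremum of $\mathrm{OPT}/\mathrm{LB}$ is $\Theta(\sqrt k)$ over instances with $k$ quadrotors, and $\Theta(\log n/\log\log n)$ over instances with at most $n$ deliveries. Both lower bounds hold for designated stops on a line.*

### A. A Dispatching Rule

Fix a plan. A *base route* is a closed walk from $w_0$ with a dwell time for each visit. Let $M$ be the total dwell time. For $t\in[0,M)$, let $y(t)$ be the vertex occupied after $t$ units of dwelling, taken right-continuously.

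A *wave* $A$ is a set of at most $\lceil k/2\rceil$ deliveries, and is *full* if it has exactly that many. It comes with a duration $P_A\ge\max_{j\in A}p_j$ and a *window* $[t_A,t_A+P_A)\subseteq[0,M)$. It has *detour* $e_A$ if, for every $t$ in the window, we are given a closed walk of length at most $e_A$ from $y(t)$ through the stops of $A$. Windows may overlap arbitrarily.

**Lemma III.2.** *A base route of length $\Lambda$ and a partition of the deliveries into waves yield a return-to-launch schedule of duration at most*

$$\Lambda+M+2\sum_A e_A+\frac2k\sum_A|A|P_A .$$

*Proof.* The truck follows the base route, with a pointer $t$ recording its progress. Wave $A$ is released when $t=t_A$. Once it is released and enough quadrotors are on board, the truck makes a detour to launch it. After a further $P_A$ units of *idle* time, the truck makes a detour to recover it. The pointer advances at unit rate when the truck is idle and no released wave awaits launch, and is frozen otherwise. At any one instant, recoveries precede moves along the base route, which precede launches.

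Between the launch and the recovery of $A$, the pointer advances by at most $P_A$. Both detours therefore start at vertices $y(t)$ with $t$ in the window. All waves have been recovered by the end of the base route, and the schedule is feasible.

Whenever the truck idles with a frozen pointer, more than $k/2$ quadrotors are away. The integral over idle time of the number away is $\sum_A|A|P_A$. This bounds the frozen idle time by the last term. ∎

To *park* a wave is to give it a private window at one of its stops. All parked waves share one traversal of the plan's tour. Together they add $\tau$ to $\Lambda$ and $\sum P_A$ to $M$. The detour of a parked wave is a tour of its own stops.

### B. Proof of the Upper Bounds

Let $\sigma=\lceil\sqrt k\rceil$. Follow the tour, dwelling at each vertex for $\sigma$ times the length of the next edge, and for $\max_jp_j$ at the end. Make each delivery a wave of duration $p_j$ whose window opens on arrival at $v_j$. During that window the base route is within $p_j/\sigma$ of $v_j$. Lemma III.2 gives duration at most

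$$\tau+\sigma\tau+\max_jp_j+\Big(\frac4\sigma+\frac2k\Big)\sum_jp_j=O(\sqrt k\,C).$$

For the other bound, park singly the deliveries with $p_j\le C/n$, at total cost $O(C)$. Let $\beta=2+\lceil\sqrt{\log n}\rceil$ and round each remaining $p_j$ up to the form $C\beta^{-i}$, with $i\ge0$ an integer. This creates $O(\log n/\log\log n)$ classes.

Consider a class of $n_P$ deliveries with rounded duration $P$. Cut the tour into at most $\tau/P+1$ arcs of length at most $P$. Within each arc, split the class in tour order into waves, all but one of them full, and park these waves. Their detours total at most $2\tau$, and their durations total at most $2n_PP/k+\tau+P$. Since $\sum_Pn_PP/k\le\beta C$, the schedule has duration $O(C\log n/\log\log n)$.

### C. Proof of the Lower Bounds

We may assume $\gamma=\lfloor\sqrt k\rfloor\ge3$, and we have $\gamma^2\le k\le4\gamma^2$. The street is $[0,1]$ with $w_0=0$. For $i=1,\dots,\gamma$, let $P_i=\gamma^{-4i}$ and divide the street into $n_i=\gamma/P_i$ equal open cells. At the center of each cell, put the designated stop of a class-$i$ delivery with $p_j=P_i$. Then $\mathrm{LB}\le2+\gamma^2/k+1\le4$.

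Suppose a schedule has duration $T\le\gamma/16$. By (2), at most $n_i/4$ deliveries of class $i$ have lag greater than $\gamma^2P_i$. The truck spends more than $P_i/2$ time in at most $2T/P_i\le n_i/8$ of their cells. So at least half of the class has neither property.

Between the launch and the recovery of such a delivery, the truck spends at least $P_i/4$ time outside the cell on one particular side. Mark the half of the cell on that side. The truck passes each marked point at two times whose difference lies in $[P_i/4,\gamma^2P_i]$.

Since $\sum_{i'>i}\gamma^2P_{i'}<P_i/4$, Lemma I.1 shows that a point marked by $c$ classes is passed at least $c$ times. Each class marks length at least $1/4$. The truck thus drives at least $\gamma/4>T$, a contradiction. Hence $\mathrm{OPT}/\mathrm{LB}\ge\gamma/64$. The instance has at most $2\gamma^{4\gamma+1}$ deliveries, which also gives the bound in $n$. This proves Theorem III.1. ∎

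### D. Reduction to the GTSP

**Corollary III.3.** *An $\alpha$-approximation for the metric GTSP gives an $O(\alpha g)$-approximation for the $k$-HDP with arbitrary viable sets.*

*Proof.* Try each possible value $Q$ of $\max_jp_j$. Form one vertex set $\{w_0\}$ and, for each $j$, the set of pairs $(w,j)$ with $w\in W_j$ and $2q_j(w)\le Q$. The distance between distinct pairs $(w,j)$ and $(w',j')$ is $q_j(w)/k+d(w,w')+q_{j'}(w')/k$, with no flight term at $w_0$. A GTSP tour encodes a plan and costs $\tau+\sum_jp_j/k$. The best plan found has value at most $\alpha\,\mathrm{LB}$, and Theorem III.1 applies. ∎

For $N$ vertices and $n$ groups, the group Steiner tree problem has a randomized $O(\log^2N\log n)$-approximation [21], [20]. Doubling the tree gives this value of $\alpha$, with $N=1+\sum_j|W_j|$.

## IV. SOLUTION APPROACH FOR RETURN-TO-LAUNCH SCHEDULES

**Theorem IV.1.** *If $|W_j|\le f$ for all $j$, a randomized polynomial-time algorithm computes a return-to-launch schedule of expected duration*

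$$O\big(f\cdot\min\{\log k,(\log\log n)^4\}\big)\cdot\mathrm{OPT}^\circ .$$

*In particular, for designated stops it is an $O(\min\{\log k,(\log\log n)^4\})$-approximation for the $k$-HDP.*

### A. A Linear Program for Shared Idling

Let $Q=\max_j\min_{w\in W_j}(2d(w_0,w)+2q_j(w))$. Then $Q\le\mathrm{OPT}^\circ\le nQ$. Rescale time so that $Q=n$, and write $T=\mathrm{OPT}^\circ\in[n,n^2]$. Let $L=O(\log n)$ be a power of two that exceeds a large absolute constant and satisfies $2^{L-1}\ge n^2$.

A delivery served at *level* $\ell\in\{0,\dots,L-1\}$ occupies a quadrotor for $2^\ell$ units of idle time. Let $\lambda_{jw}$ be the least integer $\ell\ge0$ with $2^\ell\ge2q_j(w)$. The program has the following nonnegative variables:

- $x_{jw\ell}$, for $w\in W_j$ and $\lambda_{jw}\le\ell<L$, selects the stop and level of $j$;
- $\mu(v)$ is the idle time at vertex $v$;
- $z^*$ describes the main tour, and $z^\ell$ the extra driving for level $\ell$.

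For a parameter $K=2^\kappa$, with $\kappa$ a positive integer, minimize

$$\kappa\big(\mu(V)+d\cdot z^*\big)+\sum_\ell d\cdot z^\ell+\frac1k\sum_{j,w,\ell}2^\ell x_{jw\ell} \tag{3}$$

subject to $\sum_{w,\ell}x_{jw\ell}=1$ for every $j$, and

$$z^*(\partial U)\ge\sum_\ell x_{jw\ell}\qquad(w\in U\subseteq V\setminus\{w_0\}), \tag{4}$$

$$z^\ell(\partial U)+2^{-\ell}\mu(U)\ge x_{jw\ell}\qquad(w\in U\subseteq V). \tag{5}$$

Constraint (5) says that during a flight from $U$, the truck either idles in $U$ or leaves $U$. All levels share the idle time, but each pays for its own driving. The constraints can be separated by minimum cuts, so the program is solvable in polynomial time. The *restricted* program allows only $\ell=\lambda_{jw}$.

A real truck can use one drive for many levels, so a schedule does not directly give a solution of comparable cost. Section V proves that a cheap solution nevertheless exists.

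**Proposition IV.2.** *(a) If $K$ is the least power of two with $K\ge2k$, the restricted program has value $O(\kappa T)$. (b) If $K=L$, the full program has value $O(\kappa^2T)$.*

The converse direction is proved in the rest of this section.

**Proposition IV.3.** *Let $K\ge\min\{k,L\}$. A feasible solution with integral $x$ and objective value $C$ can be converted in randomized polynomial time into a return-to-launch schedule of expected duration $O(C)$.*

### B. The Algorithm

**Algorithm 1: Scheduling $k$ quadrotors.**

1. Solve the two programs of Proposition IV.2.
2. In each solution, make $x$ integral as described below.
3. Apply Proposition IV.3 to both and return the shorter schedule.

*Proof of Theorem IV.1.* For each $j$, choose $v_j$ with $\sum_\ell x_{jv_j\ell}\ge1/f$. Discard the other stops, renormalize $x$, and multiply the remaining variables by $f$. The solution stays feasible and its value grows by a factor of at most $f$. In the restricted program $x$ is now integral, which gives expected duration $O(fT\log k)$.

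In the full program, let $\pi_j=\sum_\ell2^\ell x_{jv_j\ell}$. The allowed levels with $2^\ell\le2\pi_j$ carry weight at least $1/2$. They form an interval, which is a union of at most $2\kappa$ dyadic intervals. One of these, $I_j$, carries weight at least $1/(4\kappa)$. Assign $j$ to level $\min I_j$. Replace $\mu$ by $8\kappa\mu$, and each $z^a$ by

$$4\kappa\sum_{I:\ \min I=a}\ \sum_{\ell\in I}z^\ell,$$

where $I$ ranges over the dyadic intervals in $[0,L)$.

Summing (5) over $\ell\in I_j$ and using $\sum_{\ell\ge a}2^{-\ell}\le2^{1-a}$ proves feasibility. Each level lies in $\kappa+1$ dyadic intervals, so the value grows by a factor $O(\kappa^2)$. The expected duration is $O(f\kappa^4T)$, with $\kappa=O(\log\log n)$. ∎

### C. Grouping the Deliveries of One Level

**Lemma IV.4.** *Let $X\subseteq V$ be nonempty, and suppose $z(\partial U)+\mu(U)/P\ge1$ for every $U$ meeting $X$. Let $\rho(v)$ be the least radius with $\mu(B(v,\rho(v)))\ge P/2$. In polynomial time one can find a forest on $X$, with one root in each tree, whose root set $Y$ satisfies*

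$$|Y|\le2\mu(V)/P,\qquad \text{length of the forest}+\sum_{v\in Y}\rho(v)\le20\,d\cdot z .$$

*Proof.* For $r\ge0$ and a $2r$-component $Z$ of $X$, let $U(Z,r)$ be the set of vertices within $r$ of $Z$. For fixed $r$ these sets are disjoint, and $U(Z,r)\cap X=Z$. Over all $r$ they form a laminar family containing $V$. Call a member $U$ *closed* if $z(\partial U)\le1/4$. Choose one root from $X$ in each minimal closed set. These sets are disjoint and each has mass at least $3P/4$, which bounds $|Y|$.

Let $v$ be the root in such a set $U$. For $s<\rho(v)$, the set $U\cap B(v,s)$ has boundary weight greater than $1/2$. Pairs inside $U$ contribute at least $1/4$ of it. Integrating over $s$ shows that these pairs contribute at least $\rho(v)/4$ to $d\cdot z$. Hence $\sum_Y\rho(v)\le4\,d\cdot z$.

Take a shortest forest joining $X$ to the roots. Its length is $2\int_0^\infty c(r)\,dr$, where $c(r)$ counts the $2r$-components without a root. For such a component, $U(Z,r)$ is not closed, so $c(r)\le4\sum_Zz(\partial U(Z,r))$. A pair $uv$ can leave one of these sets from its end $u$ only when $d(u,X)\le r<d(u,X)+d(u,v)$. The length is therefore at most $16\,d\cdot z$. ∎

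### D. Making the Idle Time Consecutive

A window needs the idle time near a root to be spent consecutively. The next lemma arranges this at many scales without paying for the tour once per scale. An ordering of a set $S$ *respects* the ball $B(v,\rho)$ if some consecutive segment contains $S\cap B(v,\rho)$ and lies in $B(v,2\rho)$.

**Lemma IV.5.** *Let $S$ have a tour of length $\tau$. Consider finitely many balls $b=B(v_b,\rho_b)$, with $v_b\in S$ and $\rho_b>0$, arranged in integer tiers such that:*

1. *distinct balls $b,b'$ of one tier satisfy $d(v_b,v_{b'})>20\max\{\rho_b,\rho_{b'}\}$;*
2. *if $b'$ is $i\ge1$ tiers below $b$, then $\rho_{b'}\le(100K)^{-i}\rho_b$.*

*One can sample in polynomial time an ordering of $S$ that has expected path length $O(\tau+\sum_b\rho_b)$ and respects each ball with probability at least $1-1/K$.*

*Proof.* Embed $S$ isometrically in $\ell_\infty^{|S|}$ and draw the tour as a closed polygon $\Gamma$.

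*Construction.* Choose $s_b$ uniformly in $[\rho_b,2\rho_b]$ and put $B_b=B(v_b,s_b)$. Discard $b'$ if $|d(v_b,v_{b'})-s_b|\le2\rho_{b'}$ for some $b$ in a higher tier. By condition 1, each tier has at most one ball that can cause this. So $b'$ is discarded with probability at most $\sum_{i\ge1}4(100K)^{-i}\le1/K$.

Any two surviving balls $B_b$ are disjoint, or one lies in the interior of the other. Add the whole space as an outermost ball. The *items* of a ball are its maximal surviving sub-balls, represented by their centers, and its points of $S$ outside those sub-balls. Order the items by doubling a minimum spanning tree, and substitute the orderings of the sub-balls recursively. Every survivor is respected. The length is at most twice the total length of these spanning trees, plus $4\sum_b\rho_b$.

*Patches.* Almost surely $\Gamma$ meets the boundary of $B_b$ in a finite set $Z_b$. Let $\omega_b$ be the length of a shortest network connecting $Z_b\cup\{v_b\}$, called the *patch* of $b$.

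If a ball has more than one item, its items are connected by its patch, the patches of its maximal sub-balls, and the part of $\Gamma$ inside it and outside those sub-balls. Indeed, each passage of $\Gamma$ through a sub-ball can be replaced by a path in that sub-ball's patch, and each arc leaving the ball meets the ball's own patch. A minimum spanning tree is at most twice as long as any connecting network. So the spanning trees total at most $2(\tau+2\sum_b\omega_b)$.

For an integer $t\ge0$, let $r_{bt}=2^{-t}\rho_b$. Let $Y_{bt}$ be a maximal subset of $\Gamma\cap B(v_b,2\rho_b)$ with pairwise distances greater than $r_{bt}$. Call one of its points *active* if it is within $r_{bt}$ of $Z_b$. This has probability at most $2^{1-t}$.

Each active point of $Y_{bt}$ is within $3r_{bt}$ of an active point of $Y_{b,t-1}$, or of $v_b$ if $t=0$. Each point of $Z_b$ is within $r_{bt}$ of an active point of $Y_{bt}$. Making these connections and letting $t\to\infty$ gives

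$$\mathbb E\,\omega_b\le6\sum_{t\ge0}2^{-t}r_{bt}|Y_{bt}| .$$

It remains to prove, for each $t$, that

$$\sum_br_{bt}|Y_{bt}|=O(t+1)\Big(\tau+\sum_b\rho_b\Big). \tag{6}$$

*Packing.* Restrict attention to the tiers in one residue class modulo $t+1$. Every ball below $b$ then has radius at most $r_{bt}/100$. Say that $b$ *owns* the part of $\Gamma$ in $B(v_b,3\rho_b)$ that lies in no $B(v_{b'},3\rho_{b'})$ of a lower tier. The owned parts are disjoint.

Define the *parent* of $b'$ as the ball $b$ of lowest higher tier with $d(v_b,v_{b'})\le4\rho_b$, if there is one. It is unique by condition 1, and $B(v_{b'},5\rho_{b'})\subseteq B(v_b,5\rho_b)$.

Let $p\in\Gamma\cap B(v_b,3\rho_b)$ be a point not owned by $b$. It lies in $B(v_{b'},3\rho_{b'})$ for a lower ball $b'$. Among $b'$ and its ancestors, let $c$ be the highest one whose tier is below that of $b$. Then $p\in B(v_c,5\rho_c)$, so $d(v_c,v_b)\le4\rho_b$, and $c$ must be a child of $b$.

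Suppose $|Y_{bt}|\ge2$. From each point of $Y_{bt}$, follow $\Gamma$ until it first reaches distance $r_{bt}/4$. These arcs lie in $B(v_b,3\rho_b)$ and are more than $r_{bt}/2$ apart. They are covered by the part owned by $b$ and the balls $B(v_c,5\rho_c)$ of its children. Each of these balls meets at most one arc. Hence

$$\tfrac14r_{bt}|Y_{bt}|\le\text{length owned by }b+10\sum_{c\text{ child of }b}\rho_c .$$

If $|Y_{bt}|=1$, use $r_{bt}\le\rho_b$ instead. Summing over $b$ and over the $t+1$ residue classes proves (6). ∎

### E. Proof of Proposition IV.3

Let $v_j$ and $\ell_j$ be the selected stops and levels, and let $S$ consist of the stops and $w_0$. By (4), Lemma IV.4 applies to $z^*$ with $P=1$ and a unit mass at $w_0$. Here $\rho(v)=d(v,w_0)$, so doubling gives a tour of $S$ of length $\tau\le40\,d\cdot z^*$.

*Waves.* Apply Lemma IV.4 to the stops of each level $\ell$, with $z^\ell$, $\mu$ and $P=2^\ell$. List the deliveries of each tree along the doubled tree. Split the list into full waves and at most one *remainder*, all of duration $2^\ell$. Park the full waves. Their durations total at most $(2/k)\sum_j2^{\ell_j}$, and their detours total at most four times the length of the forests. Both sums are $O(C)$.

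*Radii.* Move the mass $\mu$ of each vertex to its nearest point of $S$. For a root $v$ of level $\ell$, put $r_v=\max\{2\rho(v),2^\ell/K\}$, treating roots of different levels as distinct. After the move, $B(v,r_v)$ has mass at least $2^{\ell-1}$.

The terms $2^\ell/K$ sum to at most $\sum_j2^{\ell_j}/k$ if $K\ge k$. By the bound on $|Y|$, they sum to at most $2\mu(V)$ if $K\ge L$. Thus $\sum_vr_v=O(C)$. If $r_v\ge2^\ell$, park the remainder of $v$, which adds at most $r_v$ to the dwell time.

Scan the other roots of each level by increasing $r_v$. If $v$ is within $20r_v$ of a root already kept at that level, make that root its *proxy*. Otherwise keep $v$ as its own proxy.

*Base route.* Split the levels into residue classes modulo $2\kappa+7$. Since $2^\ell/K\le r_v<2^\ell$, the kept balls $B(v,r_v)$ of each class satisfy Lemma IV.5, with the levels of the class as successive tiers. Traverse the resulting orderings one after another, each from $w_0$ and back, dwelling at each vertex for twice its mass. The dwell time is $O(\kappa\mu(V))$ and the expected length is $O(\kappa\tau+\sum_vr_v)$. Both are $O(C)$.

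If the ball of the proxy of $v$ is respected, the base route has a window of length $2^\ell$ during which it stays within $22r_v$ of $v$. Give this window to the remainder of $v$. Its detour is at most $44r_v$ plus twice the length of its tree. Otherwise park the remainder, which adds expected dwell time at most $2^\ell/K\le r_v$. Every term in Lemma III.2 now has expectation $O(C)$. ∎

## V. BOUNDING THE LINEAR PROGRAM

Fix an optimal return-to-launch schedule, with stops $v_j$ and duration $T$. Let $\xi(t)$ be the vertex most recently occupied by the truck at time $t$. Then $\xi(a_j)=\xi(b_j)=v_j$, and $d(v_j,\xi(t))\le t-a_j$ for $t\ge a_j$. Each flight thus forces a loop in $\xi$. We charge the driving of the different levels to the length saved by erasing these loops.

### A. Erasing Loops

Consider right-continuous functions $\eta:[0,T]\to V$ with finitely many jumps, such that $d(\eta(t),\xi(t))\le\varepsilon$ for all $t$. Let $\Phi(\varepsilon)$ be the least total jump length of such a function. The minimum exists because $V$ is finite. The function $\Phi$ is nonincreasing and takes values in $[0,T]$.

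**Lemma V.1.** *Let $\eta$ attain $\Phi(\varepsilon)$, and let $J$ be a set of deliveries with lags at most $D$. The jumps of $\eta$ at times in $\bigcup_{j\in J}(a_j,b_j]$ have total length at most*

$$2\big(\Phi(\varepsilon)-\Phi(\varepsilon+D)\big)+2\varepsilon|J| .$$

*Proof.* A minimal subfamily of intervals with the same union splits into two families of disjoint intervals. For one such family $J'$, replace $\eta$ on each $[a_j,b_j)$ by the constant $\eta(a_j)$. The new function is within $\varepsilon+D$ of $\xi$. The jumps in $(a_j,b_j]$ are replaced by one jump of length $d(\eta(a_j),\eta(b_j))\le2\varepsilon$, and the other jumps are unchanged. So the removed jumps total at most $\Phi(\varepsilon)-\Phi(\varepsilon+D)+2\varepsilon|J'|$. Add the bounds for the two families. ∎

### B. Connecting Many Terminal Sets

Lemma V.1 alone suffices for the bound in $k$. The bound in $n$ also needs the following estimate.

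**Lemma V.2.** *Let $G$ be a finite multigraph with positive edge lengths of total $\Lambda$ and a root $o$. Let $X_1,\dots,X_L$ be sets of other vertices. Suppose that every vertex set omitting $o$ and meeting $c$ of the $X_\ell$ has at least $c/3$ boundary edges. Then the minimum spanning trees of the sets $X_\ell\cup\{o\}$, in the metric of $G$, have total length $O(\Lambda\log L)$.*

*Proof.* Triple every edge, so that $c/3$ becomes $c$. All terminals lie in the component of $o$, which we view as a continuous metric space. Call the indices $\ell$ *colors*. Let $\delta_\ell(x)$ be the distance from $x$ to $X_\ell$, and let $N(x,r)$ count the colors with $\delta_\ell(x)\le r$.

For $r\in2^{\mathbb Z}$, an *$r$-cluster* of color $\ell$ is a $4r$-component of $X_\ell\cup\{o\}$ that omits $o$. Clusters of different colors count separately. By Kruskal's algorithm, the total tree length is at most $\sum_r4r\cdot(\text{number of }r\text{-clusters})$.

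For a cluster $Z$, let $N_Z(s)=\max_{v\in Z}N(v,s)$. Call $Z$ *stable* if $N_Z(4r)\le2N_Z(r)$.

*Stable clusters.* For $s\in(r,2r)$, the vertices within $s$ of $Z$ have at least $N_Z(r)$ boundary edges. Integrating over $s$, the annulus $\{x:r<\operatorname{dist}(x,Z)\le2r\}$ has length at least $rN_Z(r)$. On it, $\delta_\ell(x)=\operatorname{dist}(x,Z)$ and $N(x,\delta_\ell(x))\le N_Z(4r)\le2N_Z(r)$. So the integral of $1/N(x,\delta_\ell(x))$ over the annulus is at least $r/2$.

The annuli of one color are disjoint, over all clusters and scales. Also $\sum_\ell1/N(x,\delta_\ell(x))\le H_L$ at every point. The values $r$ of the stable clusters therefore sum to at most $2H_L\Lambda$.

*Unstable clusters.* In each unstable $r$-cluster, choose a *representative* $v$ with $N(v,4r)>2N(v,r)$. Let $E_r$ be the set of points within $r/2$ of a representative of scale $r$. For $x\in E_r$ we have $N(x,5r)>2N(x,r/2)\ge2$. Since $N\le L$, each point lies in $O(\log L)$ of the sets $E_r$. Writing $|E_r|$ for length, we get

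$$\sum_r|E_r|=O(\Lambda\log L). \tag{7}$$

Fix $r$, and let $h(v)$ count the representatives within $r/4$ of $v$. Call $v$ *sparse* if $h(v)\le N(v,r/16)$, and *crowded* otherwise.

For sparse $v$, the cut condition at radii between $r/16$ and $r/8$ gives $|B(v,r/8)|\ge rh(v)/16$. If a point lies in $i$ of these balls, each of their centers has $h(v)\ge i$. Hence $\sum_v|B(v,r/8)|/h(v)\le|E_r|$, and there are at most $16|E_r|/r$ sparse representatives.

To count the crowded ones, create a *site* with function $\varphi=2\operatorname{dist}(\cdot,v)/r$ for each representative $v$, and a site with $\varphi=16\delta_\ell/r$ for each color. Order the sites uniformly at random, and choose $s$ uniformly in $(1/2,1)$. Assign each point to the first site with $\varphi\le s$, if there is one.

A crowded representative is assigned to the site of some representative with probability at least $1/2$. The vertices assigned to one such site omit $o$, and the representatives among them have distinct colors. By the cut condition, the number of crowded representatives is at most four times the expected number of edges whose ends are assigned differently.

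Each such edge contains a point $x$ at which the assignment is not locally constant. Such a point is assigned to a site with $\varphi(x)=s$. Let $m(x,s)$ count the sites with $\varphi(x)\le s$. A given one of them comes first with probability $1/m(x,s)$. Every $\varphi$ is piecewise linear and $(16/r)$-Lipschitz. Changing variables from $s$ to $x$, the expected number of such points is at most

$$\frac{32}r\int_G\ \sum_{\varphi:\ 1/2<\varphi(x)<1}\frac{dx}{m(x,\varphi(x))}\le\frac{32}r\int_G\big(H_{m(x,1)}-H_{m(x,1/2)}\big)\,dx .$$

We have $m(x,1/2)\ge N(x,r/32)$. Moreover, $m(x,1)$ is at most $2N(x,r/2)$ on $E_r$ and at most $N(x,r/2)$ elsewhere. Since $H_{2i}\le H_i+1$, the number of unstable $r$-clusters, multiplied by $r$, is

$$O\Big(|E_r|+\int_G\big(H_{N(x,r/2)}-H_{N(x,r/32)}\big)\,dx\Big).$$

Sum over $r$. The first terms are bounded by (7), and the integrals telescope to at most $4H_L\Lambda$. ∎

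### C. Forests for All Levels

**Lemma V.3.** *Let $\kappa=\log L$. For $0\le\ell<L$, let $X_\ell$ be the set of stops of deliveries with lag in $(2^{\ell-1},2^\ell]$. Then $\sum_\ell F(X_\ell,2^\ell/L)=O(\kappa^2T)$.*

*Proof.* Use (1). Radii below $1$ contribute at most $n\le T$. The rest consists of the integrals of $c_{X_\ell}$ over $[2^i,2^{i+1}]$, for $0\le i<\ell-\kappa$. For each such pair $(i,\ell)$, exactly one dyadic interval $I=[u,u+2s)\subseteq[0,L)$ has $i$ in its left half and $\ell-\kappa$ in its right half.

Fix $I$, put $R=2^{u+s}$, and consider only the levels with $\ell-\kappa$ in its right half. Let $Y_\ell$ be a maximal subset of $X_\ell$ with pairwise distances greater than $2^u$. For $r\ge2^u$ we have $c_{X_\ell}(r)\le c_{Y_\ell}(r)$. So $I$ contributes at most

$$\Sigma_I=\sum_\ell F(Y_\ell,R).$$

For each point of each $Y_\ell$, choose one delivery with that stop and lag in $(2^{\ell-1},2^\ell]$. Let $J$ be the set of chosen deliveries, and put $\varepsilon=2^u/L$. Since $F(Y_\ell,R)\ge2^u|Y_\ell|$, we have $\varepsilon|J|\le\Sigma_I/L$.

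Let $\eta$ attain $\Phi(\varepsilon)$, and put $\theta=RL/8$. All lags in $J$ exceed $4\theta$. Build a multigraph $G$ on $V\cup\{o\}$ from the following edges, omitting self-loops:

- the jumps of $\eta$ at times in $\bigcup_{j\in J}(a_j,b_j]$;
- *connectors* from $v_j$ to $\eta(a_j)$ and to $\eta(b_j)$, for $j\in J$;
- a *root edge* from $\eta(t)$ to $o$, for each multiple $t$ of $\theta$ in $(0,T]$.

Root edges have length $R$, and the other edges have their length under $d$. Put $\Delta_I=\Phi(2^{u-\kappa})-\Phi(2^{u+2s+\kappa})$. By Lemma V.1, the length of $G$ is at most $2\Delta_I+4\Sigma_I/L+8T/L$.

We check the cut condition. Given $U\subseteq V$, pick one delivery of $J$ with stop in $U$ for each $Y_\ell$ that meets $U$. Those with a cut connector each supply their own boundary edge. Each of the others has $\eta(a_j),\eta(b_j)\in U$.

Call $t$ an *event* if $G$ has a jump edge or root edge at time $t$ that is cut by $U$. For each of these other deliveries, $(a_j,a_j+\theta]$ contains an event: either $\eta$ leaves $U$ in that interval, or the interval's root edge is cut. Likewise, $(b_j-\theta,b_j]$ contains an event. The difference between the two events lies in $(2^{\ell-2},2^\ell)$. At least a third of the levels concerned are congruent modulo $3$. Lemma I.1 applies to them because $\sum_{i\ge1}2^{\ell-3i}<2^{\ell-2}$. This proves the cut condition.

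Take a spanning tree of $Y_\ell\cup\{o\}$ in the metric of $G$. Each of its edges that is realized by a path containing $o$ has length at least $R$. Deleting these edges shows that the tree has length at least $F(Y_\ell,R)$. Lemma V.2 now gives

$$\Sigma_I=O(\kappa)\big(\Delta_I+\Sigma_I/L+T/L\big).$$

As $L$ exceeds a large constant, the middle term can be absorbed, and $\Sigma_I=O(\kappa)(\Delta_I+T/L)$.

There are $L-1$ intervals $I$. For fixed $s$, the ranges $[u-\kappa,u+2s+\kappa)$ cover each exponent at most $2+\kappa/s$ times. Summing over $s=1,2,4,\dots,L/2$ gives $\sum_I\Delta_I\le4\kappa T$, which proves the lemma. ∎

### D. Proof of Proposition IV.2

Assign each delivery to its stop $v_j$ in the optimal schedule. In case (a), give it level $\ell_j=\lambda_{jv_j}$. In case (b), give it the least level with $2^{\ell_j}\ge D_j$. In both cases $2^{\ell_j}\le1+2D_j$, so by (2) the last term of (3) is at most $3T$. Let $z^*$ be the truck's walk, which satisfies (4) at cost at most $T$.

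Let $\mu(v)$ be twice the time during which $\xi=v$. Call $j$ *ordinary* if $2^{\ell_j-1}<D_j\le K2^{\ell_j}$. For every other delivery, add mass $2^{\ell_j}$ at $v_j$, which satisfies its constraints (5). Such a delivery has $\ell_j=0$ or, in case (a), $2^{\ell_j}<D_j/k$. Hence $\mu(V)\le4T$.

Fix $\ell$. Let $X_\ell$ be the set of stops of the ordinary deliveries of that level, and put $\varepsilon=2^\ell/K$. Take a forest attaining $F(X_\ell,\varepsilon)$, and choose one of these deliveries in each tree to form a set $J$. Let $\eta$ attain $\Phi(\varepsilon)$. Define $z^\ell$ as the sum of:

- unit weights on the forest, on the pairs $\{v_j,\eta(a_j)\}$ for $j\in J$, and on the jumps of $\eta$ in $\bigcup_{j\in J}(a_j,b_j]$;
- weight $2^{1-\ell}\,dt$ on the pair $\{\eta(t),\xi(t)\}$, for each $j\in J$ and $t\in(a_j,a_j+2^{\ell-1}]$.

Let $U$ meet $X_\ell$. If it cuts a pair of the first kind, (5) holds. Otherwise $U$ contains a whole tree, and hence contains $\eta(t)$ throughout $[a_j,b_j]$ for some $j\in J$. For each $t\in(a_j,a_j+2^{\ell-1}]$, either $\xi(t)\in U$ or the pair $\{\eta(t),\xi(t)\}$ is cut. Either way the left side of (5) gains $2^{1-\ell}\,dt$, for a total of $1$. The solution is feasible.

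Since $\varepsilon|J|\le F(X_\ell,\varepsilon)$, Lemma V.1 gives

$$d\cdot z^\ell\le4F(X_\ell,2^\ell/K)+2\big(\Phi(2^{\ell-\kappa})-\Phi(2^{\ell+\kappa+1})\big).$$

Summed over $\ell$, the differences of $\Phi$ total at most $(2\kappa+1)T$. In case (a), forests without edges show that $\sum_\ell F(X_\ell,2^\ell/K)\le\sum_j2^{\ell_j}/k\le3T$. In case (b), this sum is $O(\kappa^2T)$ by Lemma V.3. This proves Proposition IV.2 and completes the proof of Theorem IV.1. ∎

## VI. CONCLUSIONS

On two-way streets, synchronizing a truck with $k$ quadrotors can cost a factor of order $\sqrt k$ beyond driving and flying, and never more. For designated stops, and for return-to-launch schedules with viable sets of bounded size, the optimal time can still be approximated within $O(\min\{\log k,(\log\log n)^4\})$.

Two questions remain open. We do not know whether a constant ratio is achievable for designated stops. We also do not know whether the guarantee of Theorem IV.1 holds against the unrestricted optimum when a quadrotor may land at a different vertex of a small viable set.
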